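# Capacity and Phase Tracking over a Weakly Dephasing Bosonic Channel with Drift and Thermal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase of an optical carrier drifts, and the receiver must recover it from the light that carries the data. We determine the resulting loss of capacity to first order in the phase noise. The channel has transmissivity $0<\eta<1$, $N_a$ thermal photons, von Mises dephasing of concentration $\kappa$, and a mean phase that performs a Gaussian random walk with step variance $\sigma^2$. The photon budget is fixed, $\sigma$ and $1/\kappa$ tend to zero, and $N_a>0$ unless $\kappa=\infty$. We prove that the unassisted classical capacity lies $P^\star\sigma+P_{\rm j}/\kappa+o(\sigma+1/\kappa)$ below its phase-stable value, with both constants in closed form. The converse covers all receivers and all codewords, including entangled and non-Gaussian ones. The constant $P^\star$ is strictly smaller than the best constant for coherent states, which we also compute. It is approached by squeezing the slow photon-number fluctuations of each codeword, at a price in phase tracking that we show to be unavoidable. When $1/\kappa=O(\sigma)$, the least drift constant compatible with a mean-square tracking error $D\sigma$ exceeds $P^\star$ by $\Theta(e^{-2\pi bD})$ as $D\to\infty$, with $b$ explicit. Thus, in this regime, no code family with a tracking error of order $\sigma$ attains capacity to first order.

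## I. Introduction

Integrated sensing and communication asks how well one signal can both deliver a message and measure the channel [1]. Coherent optical links face this question in ordinary operation. Every laser has a nonzero linewidth, so the carrier phase must be tracked while the data are received.

For a stable phase, the quantum limit of such a link is known. Coherent states attain the capacity of the thermal-loss channel, and nonclassical light brings no gain [2], [3]. Phase noise makes the channel non-Gaussian, and drift gives it memory. It is then unclear how much rate is lost, whether laser light remains optimal, and whether a good code is also a good phase probe.

### A. Literature review

Mitsiou and Krikidis [4] studied binary coherent states over a thermal channel with von Mises dephasing around an unknown, constant mean phase. They analyzed the heterodyne error probability, bounded the classical and quantum Fisher information, and derived feasibility conditions for a pilot-based protocol. For classical phase-noise channels, high-power asymptotics [5], capacity bounds [6], and constant-gap results [7] are available.

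The closest quantum works are [8] and [9]. In [8], the Holevo quantity of a fixed coherent constellation under phase diffusion was evaluated for weak signals. In [9], squeezing was shown to outperform coherent encodings when blocks of modes share a uniformly random phase. Quantum capacities of memoryless dephasing and loss-dephasing channels were treated in [10], [11]. The recent capacity theorems of [12], [13] concern Gaussian channels and do not cover phase noise.

On the sensing side, tradeoffs between rate and the sensing of a static parameter appear in [14]–[16]. Limits on tracking a fluctuating signal, with no message to be sent, were derived in [17], [18].

### B. Motivation & Contribution

The model of [4] fixes the modulation, the protocol and the mean phase. We leave the first two free and let the third drift. The results hold at fixed photon number and fixed $0<\eta<1$, in the limit of weak phase noise, without feedback or pre-shared entanglement. Thermal noise is assumed whenever von Mises dephasing is present. Our contributions are the following.

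- We find the first-order loss of capacity in closed form (Theorem 1). The loss due to drift scales as the square root of the linewidth. To our knowledge, its constant was not known even for coherent states.
- We show that coherent states are first-order optimal against von Mises dephasing alone, but strictly suboptimal against drift. We construct codes that approach the optimum.
- When $1/\kappa=O(\sigma)$, we prove that optimal communication is incompatible with a tracking error of order $\sigma$. We determine the tradeoff near capacity up to constant factors (Theorem 2).

The main difficulty is the converse. We show that any nearly optimal code, however entangled, experiences slow phase noise as a Gaussian displacement of a few collective modes.

### Structure of the paper

Section II gives the model. Sections III and IV state the inner and outer bounds. Section V derives the capacity, and Section VI the tradeoff. Section VII evaluates the constants, and Section VIII concludes. The longer proofs are in the appendices.

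## II. System Model

Each channel use is one bosonic mode, whose quadratures have vacuum variance $1/2$. The thermal-loss channel $\mathcal L_{\eta,N}$ maps $|\alpha\rangle$ to the displaced thermal state with mean $\sqrt\eta\,\alpha$ and $N$ thermal photons. It scales each quadrature by $\sqrt\eta$ and adds noise of variance $(2N+1-\eta)/2$.

Use $t$ of our channel applies $\mathcal L_{\eta,N_a}$ and then the rotation $e^{i\Phi_t\hat n_t}$, where

$$\Phi_t=\Delta_t+U_t,\qquad \Delta_t-\Delta_{t-1}\sim\mathcal N(0,\sigma^2),\qquad U_t\sim{\rm VM}(0,\kappa).$$

The von Mises density is proportional to $e^{\kappa\cos u}$ on $[-\pi,\pi)$. The increments, the $U_t$, and the uniform initial phase $\Delta_0$ are independent and unknown to both parties. We call $\Delta$ the *drift* and $U$ the *jitter*. The case $\sigma=0$ is the channel of [4], and $\kappa=\infty$ is the Wiener model of laser phase noise.

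Throughout, $0<\eta<1$, $N_s>0$ and $N_a\ge0$ are fixed, and $\kappa=\infty$ if $N_a=0$. Logarithms are natural, and

$$g(x)=(x+1)\ln(x+1)-x\ln x,\qquad G(y)=g\big(\tfrac{y-1}2\big).$$

We also set

$$v_0=2N_a+1,\qquad v=v_0-\eta,\qquad N_B=\eta N_s+N_a,\qquad P_{\rm j}=\eta N_s\ln(1+1/N_a),$$

with $P_{\rm j}/\kappa=0$ when $\kappa=\infty$.

A code assigns an arbitrary $n$-mode state $\rho_m$ to each of $e^{nR}$ equiprobable messages, with at most $nN_s$ photons on average. It is a *coherent code* if every $\rho_m$ is a mixture of coherent states. The receiver applies any measurement to the whole output $B$, and returns a message and estimates $\hat\Delta_1,\dots,\hat\Delta_n$. The pair $(R,d)$ is achievable if, as $n\to\infty$, the average error probability vanishes and

$$\limsup_n\ \frac1n\sum_t\mathbb E\,\big|e^{i\hat\Delta_t}-e^{i\Delta_t}\big|^2\le d .$$

The capacity $C(\sigma,\kappa)$ is the supremum of achievable rates with $d$ unconstrained. Its restriction to coherent codes is $C_{\rm coh}(\sigma,\kappa)$. Without phase noise, both equal $C_0=g(N_B)-g(N_a)$. This rests on the minimum output entropy theorem [2], [3]: for every state $\rho$,

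$$S\Big(\big(\textstyle\bigotimes_t\mathcal L_{\eta,N_t}\big)(\rho)\Big)\ge\sum_t g(N_t).\tag{1}$$

To describe the tradeoff, fix any sequence of parameters with $\sigma\downarrow0$ and $1/\kappa=O(\sigma)$. We call $(P,D)$ *attainable* if there are achievable pairs with

$$R\ge C_0-P_{\rm j}/\kappa-P\sigma-o(\sigma),\qquad d\le D\sigma+o(\sigma).$$

We write $P(D)$ for the infimum of such $P$.

## III. Rate and Tracking Error of Number-Squeezed Codes

The following picture explains the formulas. A phase fluctuation of frequency $\sigma\nu$ displaces one collective mode of the codeword in its phase quadrature. Suppose that the variance of the conjugate quadrature is squeezed by a factor $r$. The output entropy of that mode is then $G(y)$, where

$$y(r,\nu)^2=(v+\eta r)\big(v+\eta/r+4\eta N_s/\nu^2\big).$$

The unique minimizer is $r=v/u(\nu)<1$, and the minimum of $y$ is $\eta+u(\nu)$, where

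$$u(\nu)=\sqrt{v^2+4\eta N_sv/\nu^2}.$$

We therefore define the decreasing function $F$ and the constant $P^\star$ by

$$F(\nu)=G\big(\eta+u(\nu)\big)-g(N_a),\qquad P^\star=\frac1\pi\int_0^\infty F(\nu)\,d\nu .\tag{2}$$

For $\mu\in(0,\infty]$, we cap the squeezing at $r_\mu(\nu)=v/u(\max\{\nu,\mu\})$, so that $r_\infty=1$.

Ordinary squeezers would spend energy at the same order as the gain sought. Instead, we draw a coherent codeword from the Gaussian ensemble and weakly measure its low-frequency photon-number components. The outcomes become part of the codeword label. Such measurements are known to produce number squeezing [19]. Here they also leave the average input state *exactly* thermal.

**Proposition 1 (Inner bound).** *For every $\mu\in(0,\infty]$, the pair*

$$P_\mu=\frac1\pi\int_0^\infty\big[G\big(y(r_\mu(\nu),\nu)\big)-g(N_a)\big]d\nu,\qquad D_\mu=\frac1\pi\int_0^\infty\frac{d\nu}{\nu^2+\dfrac{4\eta N_s}{v+\eta/r_\mu(\nu)}}$$

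*is attainable. For $\mu=\infty$, it is attained by coherent codes.*

*Proof:* See Appendix A. ∎

We denote $(P_\infty,D_\infty)$ by $(P_{\rm coh},D_{\rm coh})$. Direct integration gives $D_{\rm coh}=1/(2\sqrt J)$, where $J=4\eta N_s/v_0$ is the quantum Fisher information for the phase of a displaced thermal state, as used in [4].

## IV. Information-Theoretic Benchmark for Arbitrary Codes

**Proposition 2 (Outer bound).**

*(a) As $\sigma+1/\kappa\to0$,*
$$C(\sigma,\kappa)\le C_0-P^\star\sigma-P_{\rm j}/\kappa+o(\sigma+1/\kappa).$$

*(b) Every attainable pair satisfies, for all $\mu\ge0$,*
$$P+\frac{\mu^2}2D\ \ge\ \frac\mu2+\frac1\pi\int_0^\infty F\big(\sqrt{\nu^2+\mu^2}\big)\,d\nu.\tag{3}$$

*(c) For coherent codes, (a) holds with $P_{\rm coh}$ in place of $P^\star$, and every attainable pair has $D\ge D_{\rm coh}$.*

*Proof:* See Appendix C, which uses the lemmas of Appendix B. ∎

The proof reads the light lost in transmission to make the codewords almost coherent, in the weak sense of $o(1)$ incoherent photons per mode. In a lossless channel, these few photons could still be very sensitive to the phase. Loss limits their sensitivity, and this allows rotations to be replaced by displacements.

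## V. Closed-Form Capacity Limits

Let $A(x)=\arccos^2x$ for $|x|\le1$, and $A(x)=-\operatorname{arcosh}^2x$ for $x>1$.

**Theorem 1 (Capacity under weak phase noise).** *Fix $0<\eta<1$, $N_s>0$ and $N_a\ge0$, with $\kappa=\infty$ if $N_a=0$. As $\sigma+1/\kappa\to0$,*

$$C(\sigma,\kappa)=C_0-P^\star\sigma-P_{\rm j}/\kappa+o(\sigma+1/\kappa),$$
$$C_{\rm coh}(\sigma,\kappa)=C_0-P_{\rm coh}\sigma-P_{\rm j}/\kappa+o(\sigma+1/\kappa),$$

*where*

$$P^\star=\frac{\sqrt{\eta N_sv}}{2\pi}\left[A\Big(\frac{\eta-1}v\Big)-A\Big(\frac{\eta+1}v\Big)\right]\ <\ P_{\rm coh}=\sqrt{\eta N_sv_0}\,\arcsin\frac1{v_0}.\tag{4}$$

*Proof:* The upper bounds are Proposition 2. For the lower bounds, it suffices to consider subsequences on which either $1/\kappa=O(\sigma)$ or $\sigma=o(1/\kappa)$. In the first case, apply Proposition 1, noting that $P_\mu\to P^\star$ as $\mu\to0$ by dominated convergence. In the second, the receiver adds independent drift to raise $\sigma$ to $c/\kappa$. We apply the first case and let $c\to0$.

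It remains to evaluate the integrals. We have $G'(y)=\frac12\ln\frac{y+1}{y-1}$ and $A'(x)=-2\int_0^\infty(x+\cosh\theta)^{-1}d\theta$ for $x>-1$. Let $z>0$, $x\ge0$ and $x+z\ge1$. Substituting $\nu=2\sqrt{\eta N_s/z}/\sinh\theta$ and integrating by parts gives

$$\begin{aligned}\frac1\pi\int_0^\infty\Big[G\Big(x+\sqrt{z^2+4\eta N_sz/\nu^2}\Big)-G(x+z)\Big]d\nu&=\frac{\sqrt{\eta N_sz}}\pi\int_0^\infty\ln\frac{z\cosh\theta+x+1}{z\cosh\theta+x-1}\,d\theta\\&=\frac{\sqrt{\eta N_sz}}{2\pi}\Big[A\Big(\frac{x-1}z\Big)-A\Big(\frac{x+1}z\Big)\Big].\end{aligned}$$

The choice $(x,z)=(\eta,v)$ gives $P^\star$. The choice $(0,v_0)$ gives $P_{\rm coh}$, since $A(-x)-A(x)=2\pi\arcsin x$. The inequality is strict because $r=1$ never minimizes $y(r,\nu)$. ∎

For $\sigma=0$, Theorem 1 gives the first-order capacity of the channel in [4], and coherent states attain it. At the other extreme, we obtain the following.

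**Corollary 1 (Pure loss with laser phase noise).** *For $N_a=0$ and $\kappa=\infty$,*

$$P^\star=\frac{\sqrt{\eta(1-\eta)N_s}}{2\pi}\left[\pi^2+\ln^2\frac{1+\sqrt\eta}{1-\sqrt\eta}\right],\qquad P_{\rm coh}=\frac\pi2\sqrt{\eta N_s}.$$

*In particular, $P^\star/P_{\rm coh}\to0$ as $\eta\to1$.*

## VI. Communication-Sensing Tradeoff

**Theorem 2 (Tradeoff near capacity).** *Under the assumptions of Theorem 1, let $\sigma\downarrow0$ with $1/\kappa=O(\sigma)$, and put $b=2\sqrt{N_sv/\eta}$.*

*(a) Coherent codes attain exactly the pairs with $P\ge P_{\rm coh}$ and $D\ge D_{\rm coh}$.*

*(b) For arbitrary codes, there are $c_1,c_2>0$, depending only on $\eta,N_s,N_a$, such that*

$$c_1e^{-2\pi bD}\ \le\ P(D)-P^\star\ \le\ c_2e^{-2\pi bD}.$$

*The lower bound holds for all $D\ge0$, and the upper bound for all $D\ge D_{\rm coh}$.*

*Proof:* Part (a) combines Propositions 1 and 2(c).

For the lower bound in (b), let $\tilde\nu=\sqrt{\nu^2+\mu^2}$ and $\psi(\nu)=F(\nu)+\ln\nu$. Since $\frac1\pi\int_0^\infty\ln(\tilde\nu/\nu)\,d\nu=\mu/2$, inequality (3) reads

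$$P-P^\star+\frac{\mu^2}2D\ge\frac1\pi\int_0^\infty[\psi(\tilde\nu)-\psi(\nu)]\,d\nu .$$

As $\nu\to0$, we have $u=(\eta b/\nu)(1+O(\nu^2))$ and $u'=-(\eta b/\nu^2)(1+O(\nu^2))$. Also, $G'(y)=1/y+O(y^{-3})$. Hence $\psi'(\nu)=1/b+O(\nu)$, and $\psi'(\nu)\ge1/b-c\nu$ on $(0,2]$ for some $c>0$. For $\mu,\nu\le1$, this gives

$$\psi(\tilde\nu)-\psi(\nu)\ge\frac{\tilde\nu-\nu}b-\frac{c\mu^2}2\ge\frac{\mu^2}{2b(\nu+\mu)}-\frac{c\mu^2}2 .$$

For $\nu\ge1$, we have $\tilde\nu\le\nu+\mu^2/2$, so the integral over this range is at least $-\mu^2F(1)/2$. With $c'=(c+F(1))/\pi$, we obtain

$$P-P^\star\ge\frac{\mu^2}2\Big[\frac{\ln(1/\mu)}{\pi b}-c'-D\Big].$$

The choice $\mu=e^{-\pi b(D+c'+1)}$ proves the lower bound.

For the upper bound, take $\mu\le1$ in Proposition 1. The integrands of $P_\mu$ and $P^\star$ agree for $\nu\ge\mu$. For $\nu<\mu$,

$$y^2=\Big(1+\frac\eta{u(\mu)}\Big)\big(u(\nu)^2+\eta u(\mu)\big)\le\Big(1+\frac\mu b\Big)\big(\eta+u(\nu)\big)^2 .$$

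Since $yG'(y)$ is bounded for $y\ge\eta+u(1)$, it follows that $P_\mu\le P^\star+O(\mu^2)$. The integrand of $D_\mu$ is at most $\nu^{-2}$. It is also at most

$$\frac{v+\eta/r_\mu}{4\eta N_s}\le\frac1J+\frac1{b\max\{\nu,\mu\}}.$$

Thus $D_\mu\le\ln(1/\mu)/(\pi b)+c''$ for a constant $c''$. For $D\ge c''$, choose $\mu=e^{-\pi b(D-c'')}$. For the remaining $D\ge D_{\rm coh}$, use $P(D)\le P_{\rm coh}$. ∎

Laser light therefore has no first-order tradeoff: its best rate and its best tracking error are reached together. Quantum light communicates faster, but any code family that attains $P^\star$ has $d/\sigma$ unbounded.

## VII. Numerical Results

The table evaluates (4). The last column does not depend on $N_s$.

| $\eta$ | $N_a$ | $P^\star/\sqrt{\eta N_s}$ | $P_{\rm coh}/\sqrt{\eta N_s}$ | $P^\star/P_{\rm coh}$ |
|---|---|---|---|---|
| 0.8 | 2 | 0.439 | 0.450 | 0.98 |
| 0.8 | 0.1 | 0.922 | 1.079 | 0.85 |
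| 0.8 | 0 | 1.296 | 1.571 | 0.82 |
| 0.99 | 0 | 0.727 | 1.571 | 0.46 |

The first row uses the parameters of [4], where coherent states are close to optimal. Among these examples, the gain from squeezing is largest for the coldest and most transparent link.

## VIII. Conclusion

We determined the first-order cost of drift and jitter on the thermal-loss channel. Drift makes coherent states suboptimal, and the optimal rate can be approached only by giving up phase information. The tradeoff near capacity is exponential, with an exact exponent. We have not determined the full curve $P(D)$, the capacity under strong phase noise, or the effect of jitter at $N_a=0$.

## Appendix A: Proof of Proposition 1

Set

$$M=\lceil\sigma^{-1}\ln^2(1/\sigma)\rceil,\quad T=\sigma M,\quad K=\lceil T^2\rceil,\quad\nu_k=\pi k/T,\quad r_k=r_\mu(\nu_k).$$

The symbol $\tilde O$ hides powers of $\ln(1/\sigma)$. Products of vectors are entrywise. Let $e_0=M^{-1/2}$ and $e_k(t)=\sqrt{2/M}\cos(\pi k(t-\frac12)/M)$. Diagonalizing the path Laplacian shows that, in a block of $M$ uses,

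$$\Delta_t=\bar\Delta+\sum_{k=1}^{M-1}\xi_ke_k(t),\qquad\xi_k\sim\mathcal N(0,\lambda_k),\qquad\lambda_k=\frac{\sigma^2}{4\sin^2(\pi k/2M)}.\tag{5}$$

The $\xi_k$ are independent, both within and across blocks. For $k\le K$, we have $\lambda_k=\nu_k^{-2}(1+\tilde O(\sigma))$. Since $\lambda_k\le T^2/4k^2$, we also have $\sum_{k>K}\lambda_k=O(1)$.

**1) The ensemble.** Draw $\alpha\sim\mathcal{CN}(0,N_sI_M)$ and prepare $|\alpha\rangle$. For each $k=1,\dots,K$, take a meter with $[\hat x_k,\hat\theta_k]=i$ in the centered pure Gaussian state with

$$\langle\hat\theta_k^2\rangle=\gamma_k=\frac{1/r_k-1}{4N_s},\qquad\langle\hat x_k^2\rangle=\frac1{4\gamma_k}.$$

Apply $\exp(-i\sum_k\hat\theta_k\hat N_k)$, where $\hat N_k=\sum_te_k(t)\hat n_t$. Then measure the meter positions, with outcomes $X_k$. The label is $(\alpha,X)$, and the signal state is proportional to $\exp[-\sum_k\gamma_k(X_k-\hat N_k)^2]|\alpha\rangle$. For $\mu=\infty$, the meters are omitted. Averaged over $X$, the measurement is a random rotation independent of $\alpha$. The average input is therefore thermal, with $N_s$ photons per mode.

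The receiver rotates each block by an independent uniform angle, which it stores but does not use for decoding. The block channel becomes memoryless. It equals the channel with $\bar\Delta=0$, followed by pinching in the total photon number. Pinching adds at most the entropy of that number, which on average is at most $g(MN_B)=O(\ln M)$. Hence the Holevo information satisfies

$$\chi\ge Mg(N_B)-\bar S-O(\ln M),\tag{6}$$

where $\bar S$ is the mean output entropy with $\bar\Delta=0$ and no pinching.

**2) Collective modes.** Let $\Gamma_{kl}=\sum_t|\alpha_t|^2e_k(t)e_l(t)$ for $1\le k,l\le K$. By polar decomposition, there are orthonormal $w_1,\dots,w_K\in\mathbb C^M$ whose span contains every $\alpha e_k$, $1\le k\le K$, and for which

$$\sum_k\|\alpha e_k-\sqrt{N_s}\,w_k\|^2=\|\sqrt\Gamma-\sqrt{N_s}\,I\|_2^2.\tag{7}$$

This is at most $\|\Gamma-N_sI\|_2^2/N_s$. Each entry of $\Gamma-N_sI$ is a sum of $M$ independent centered terms with weights at most $2/M$. Thus (7) is $\tilde O(\sigma)$ in every $L^p$, $p<\infty$.

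Rotations commute with loss, so in the Heisenberg picture

$$\hat a_t^{\rm out}=\sqrt\eta\,e^{i\vartheta_t}(\alpha_t+\hat c_t)+\hat z_t,\qquad\vartheta=\sum_{k\geq1}\xi_ke_k+U-\sum_{k=1}^K\hat\theta_ke_k .$$

Here $\hat c_t$ is in the vacuum, and $\hat z_t$ is independent noise of quadrature variance $v/2$. The commuting variables $\vartheta_t$ are independent of $\alpha$ and are $\tilde O(\sqrt\sigma)$ in every $L^p$.

Write $\simeq$ for equality up to terms with root mean square $\tilde O(\sqrt\sigma)$, taken over the quantum state and all classical variables. Let $(q_k,p_k)$ be the quadratures of $\hat c$ in mode $w_k$. Let $(Q_k,P_k)$ be those of $\hat a^{\rm out}-\sqrt\eta\,\alpha$. We claim that

$$\begin{aligned}Q_k&\simeq\sqrt\eta\,q_k+\text{noise},\\P_k&\simeq\sqrt\eta\,\big[p_k+\sqrt{2N_s}(\xi_k-\hat\theta_k)\big]+\text{noise},\\X_k'&:=X_k-\textstyle\sum_te_k(t)|\alpha_t|^2\simeq\hat x_k+\sqrt{2N_s}\,q_k,\end{aligned}$$

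where "noise" is the corresponding quadrature of $\hat z$. The discarded terms are bounded as follows.

- The term $\alpha(e^{i\vartheta}-1-i\vartheta)$ has norm $\tilde O(\sqrt M\sigma)$.
- The quadratures of $(e^{i\vartheta}-1)\hat c$ in any normalized mode are $\tilde O(\sqrt\sigma)$.
- Replacing $w_k$ by $\alpha e_k/\sqrt{N_s}$ in $\langle w_k,\alpha\vartheta\rangle$ or in $q_k$ costs $\tilde O(\sqrt\sigma)$, by (7).
- The sums $\sum_te_k(t)(|\alpha_t|^2-N_s)\vartheta_t$ and $\langle e_k,U\rangle$ are $\tilde O(\sqrt\sigma)$, by independence.
- The term $\sum_te_k(t)\hat c_t^\dagger\hat c_t$ in $X_k$ annihilates the state.

**3) The entropy.** For each label, subtract the field $\sqrt\eta\,\alpha$ and pass to a mode basis that begins with $w_1,\dots,w_K$. Then shift $Q_k$ by $-\sqrt\eta(1-r_k)X_k'/\sqrt{2N_s}$. These operations are unitary. By concavity and subadditivity, $\bar S$ is at most the sum of the single-mode entropies of the resulting label-averaged state.

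The shifted quadrature is

$$Q_k\simeq\sqrt\eta\,\big[r_kq_k-(1-r_k)\hat x_k/\sqrt{2N_s}\big]+\text{noise}.$$

Hence, up to $\tilde O(\sqrt\sigma)$,

$$2\langle Q_k^2\rangle=v+\eta r_k,\qquad2\langle P_k^2\rangle=v+\eta/r_k+4\eta N_s/\nu_k^2 .$$

Gaussian states maximize entropy at given second moments, and $g(x+\epsilon)\le g(x)+g(\epsilon)$. The first $K$ modes therefore contribute at most $\sum_kG(y(r_k,\nu_k))+o(1)$. The integrand of $P_\mu$ is nonnegative and decreasing, so this is at most $Kg(N_a)+TP_\mu+o(1)$.

Let $\Pi$ project onto the other $M-K$ modes. Their photon number exceeds $(M-K)N_a$ by $\eta\,\mathbb E\|\Pi\,\alpha(e^{i\vartheta}-1)\|^2$. Since $\Pi\alpha e_k=0$ for $1\le k\le K$,

$$\|\Pi\,\alpha(e^{i\vartheta}-1)\|\le\Big\|\alpha\Big(U+\sum_{k>K}\xi_ke_k\Big)\Big\|+\tfrac12\|\alpha\vartheta^2\|.$$

The excess is thus at most $\eta N_sM\,\mathbb EU_t^2+O(1)$, where $\mathbb EU_t^2=(1+o(1))/\kappa$. By concavity of $g$, these modes contribute at most $(M-K)g(N_a)+MP_{\rm j}/\kappa+o(T)$. For $N_a=0$, this uses $Mg(O(1/M))=O(\ln M)=o(T)$. Now (6) gives

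$$\chi/M\ge C_0-P_\mu\sigma-P_{\rm j}/\kappa-o(\sigma).$$

**4) Tracking with a known label.** The estimator uses $\alpha$ but not $X$. We may thus average over $X$ and treat the $\hat\theta_k$ as classical Gaussian variables.

Heterodyne the first $L=\lceil M^{3/4}\rceil$ modes, correlate the outcomes with $\bar\alpha_t$, and let $\Theta$ be the argument of the sum. After normalization, the sum is $e^{i\bar\Delta}(1+z)$, where $z=\tilde O(\sigma^{3/8})$ in every $L^p$. Since $|\arg(1+z)|\le\pi|z|$, the same bound holds for $\epsilon=\bar\Delta-\Theta$, reduced to $[-\pi,\pi)$.

For $t>L$, homodyne detection at angle $\Theta+\arg\alpha_t+\pi/2$ gives

$$H_t=\sqrt{2\eta}\,|\alpha_t|\sin(\epsilon+\vartheta_t)+\mathcal N(0,v_0/2).$$

For $0\le k\le K$, form $Y_k=\sum_{t>L}e_k(t)|\alpha_t|H_t/(N_s\sqrt{2\eta})$. Then $Y_k=\langle e_k,\epsilon+\vartheta\rangle+n_k$, up to an error of root mean square $\tilde O(\sigma^{1/8})$. The noise $n_k$ is uncorrelated with the phases and has variance at most $1/J$. The error has three sources:

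- the omitted modes, which give $\tilde O(LM^{-1/2}\sigma^{3/8})$;
- the nonlinearity of the sine, which gives $\tilde O(\sqrt M\sigma^{9/8})$;
- the fluctuations of $|\alpha_t|^2$, which give $\tilde O(\sigma^{3/8})$, since $\alpha_t$ is independent of $(\epsilon,\vartheta)$ for $t>L$.

So $Y_0$ estimates $\sqrt M\epsilon$ with mean-square error $O(1)$. For $k\ge1$, up to an error of the same order $\tilde O(\sigma^{1/8})$, $Y_k$ equals $\xi_k$ plus uncorrelated noise of variance at most

$$\varsigma_k=\gamma_k+\frac1J=\frac{v+\eta/r_k}{4\eta N_s}.$$

The estimator

$$\hat\Delta=\Theta+Y_0e_0+\sum_{k=1}^K\frac{\lambda_k}{\lambda_k+\varsigma_k}Y_ke_k$$

has block distortion at most $\sum_{k=1}^K(\nu_k^2+1/\varsigma_k)^{-1}+O(1)$. The integrand of $D_\mu$ is decreasing, so this is at most $TD_\mu+O(1)$. Per channel use, it is $D_\mu\sigma+o(\sigma)$.

**5) Coding.** Fix $\sigma$ and draw the block labels of all codewords independently. By the random coding theorem for classical-quantum channels [20], [21], the expected error probability vanishes at every rate below $\chi/M$. By the law of large numbers, the codebook averages of the energy and of the known-label distortion converge to their means. Some codebook has all three properties. Padding with $o(n)$ vacuum modes enforces the energy constraint exactly.

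A decoder with error probability $p_e$ can be implemented with average disturbance $O(\sqrt{p_e})$ in trace norm [22]. The receiver decodes, undoes its own rotations, and applies Step 4. The distortion is bounded, so it changes by $o(1)$ as $n\to\infty$. ∎

## Appendix B: Auxiliary Lemmas

Let $\mathcal E(\rho)=\sum_t(\langle\hat a_t^\dagger\hat a_t\rangle-|\langle\hat a_t\rangle|^2)$ be the number of incoherent photons. Write $\mathsf R(\varphi)$ and $\mathsf W(\zeta)$ for the multimode rotation and displacement channels.

The first lemma decomposes a state by a weak Gaussian observation. This idea comes from stochastic localization [23].

**Lemma 1.** *Let $\rho$ be an $n$-mode state of finite energy, and let $\delta=S(\mathcal L_{\eta,N_a}^{\otimes n}(\rho))-ng(N_a)$. Fix $0<s<\min\{1-\eta,\ \eta/(1+N_a)\}$. Split off a power fraction $s$ of every mode and heterodyne it, with outcome $X$. Then the remaining state $\rho_X$ satisfies*
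$$\mathbb E\,\mathcal E(\rho_X)\le\sqrt{n\delta}/s .$$

*Proof:* With $\eta'=\eta/(1-s)$, we have $\mathcal L_{\eta,N_a}=\mathcal L_{\eta',N_a}\circ\mathcal L_{1-s,0}$. Applying (1) to $\rho_X$ shows that the channel output $B$ satisfies $I(X;B)\le\delta$. Heterodyning $B$ and dividing by $\sqrt{1+N_a}$ simulates heterodyne detection of a further fraction $\eta/(1+N_a)$ of the input. Scaling and adding noise reduces that fraction to $s$. The resulting outcome $Y$ satisfies $I(X;Y)\le\delta$.

Let $H$ be the heterodyne outcome for $\rho$ itself, and let $Z\sim\mathcal{CN}(0,I_n)$ be independent of it. A beam of fraction $x$ has outcome $\sqrt xH+\sqrt{1-x}Z$. Let $h(x)$ be its differential entropy, and put $\mathsf N(x)=e^{h(x)/n}/(\pi e)$, so that $\mathsf N(0)=1$. Costa's theorem [24] states that entropy power is concave in the variance of added Gaussian noise. By homogeneity, $\mathsf N$ is concave on $[0,1]$.

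A balanced beam splitter turns the two beams of fraction $s$ into one beam of fraction $2s$ and a vacuum. Thus $h(X,Y)=h(2s)+h(0)$, and

$$1-\frac\delta n\le e^{-I(X;Y)/n}=\frac{\mathsf N(2s)}{\mathsf N(s)^2}\le\frac{2\mathsf N(s)-1}{\mathsf N(s)^2}=1-\Big(1-\frac1{\mathsf N(s)}\Big)^2.\tag{8}$$

Now write $X=\sqrt sH+\sqrt{1-s}Z$. The heterodyne outcome of the remaining beam is

$$X'=\sqrt{1-s}H-\sqrt sZ=\big(\sqrt{1-s}X-Z\big)/\sqrt s .$$

Let $f$ be the density of $X$, and put $\mathsf J=\mathbb E\|\partial_{\bar x}\ln f(X)\|^2$. Since $\mathbb E[Z|X]=-\sqrt{1-s}\,\partial_{\bar x}\ln f(X)$,

$$n+\mathbb E\,\mathcal E(\rho_X)=\mathbb E\|X'-\mathbb E[X'|X]\|^2=\frac{n-(1-s)\mathsf J}s .$$

Therefore $\mathbb E\,\mathcal E(\rho_X)=(1-s)(n-\mathsf J)/s$. Stam's inequality $\mathsf J\ge n/\mathsf N(s)$ [25] and (8) complete the proof. ∎

The second lemma uses the choice of purification introduced in [26].

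**Lemma 2.** *Let $\omega$ result from applying $\mathcal L_{\eta,N}^{\otimes M}$ to $M$ modes of a possibly larger system. Let $\mathcal E$ be the number of incoherent photons in these modes at the input, and let $\beta$ be their mean output field. Then, for $\varphi\in\mathbb R^M$ and $\zeta\in\mathbb C^M$,*

$$\tfrac12\|\mathsf R(\varphi)\omega-\mathsf W(\zeta)\omega\|_1\le\frac{\|\varphi\|_\infty\sqrt{\mathcal E}+\|(e^{i\varphi}-1)\beta-\zeta\|}{\sqrt{1-\eta}} .$$

*Proof:* The channel is pure loss followed by isotropic classical noise, which commutes with $\mathsf R$ and $\mathsf W$. So we may take $N=0$. Write $\omega=\mathsf W(\beta)\omega'$, where $\omega'$ is the output for the centered input, which has $\mathcal E$ photons. Then $\mathsf R(\varphi)\omega=\mathsf W(e^{i\varphi}\beta)\mathsf R(\varphi)\omega'$.

Let $\Psi$ purify $\omega'$ and include the lost modes $E$. The unitary generated by

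$$\hat H=\sum_t\varphi_t\Big(\hat n_{B,t}-\frac\eta{1-\eta}\hat n_{E,t}\Big)$$

acts on the output as $\mathsf R(\varphi)$. Given the input photon numbers $k_t$, the $\hat n_{B,t}$ are independent binomial variables. Each bracket then has mean zero and variance $\eta k_t/(1-\eta)$. Consequently,

$$\tfrac12\|\mathsf R(\varphi)\omega'-\omega'\|_1\le\|\hat H\Psi\|\le\|\varphi\|_\infty\sqrt{\mathcal E/(1-\eta)}.$$

An output displacement $z$ is produced by feeding $|z/\sqrt{1-\eta}\rangle$ into the vacuum port of the loss. It therefore moves the output by at most $\|z\|/\sqrt{1-\eta}$ in trace distance. The triangle inequality gives the claim. ∎

**Lemma 3.** *Let $N_a>0$, and let $\tau_\beta$ be the displaced thermal state with mean $\beta$ and $N_a$ thermal photons. Suppose that $\kappa\to\infty$ and $\omega_\kappa\to\tau_\beta$ in trace norm. Then the Holevo information $\chi_\kappa$ of the ensemble $\mathsf R(U)\omega_\kappa$, $U\sim{\rm VM}(0,\kappa)$, satisfies*
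$$\liminf\kappa\chi_\kappa\ge|\beta|^2\ln(1+1/N_a).$$

*Proof:* Keep the span of the first $L$ Fock states, with projector $\Pi_L$, and replace its complement by a flag. This commutes with rotations and does not increase $\chi_\kappa$. The resulting finite-dimensional states converge to a faithful state. We have $\mathbb EU=0$, $\kappa\,\mathbb EU^2\to1$ and $\mathbb E|U|^3=O(\kappa^{-3/2})$. A Taylor expansion therefore gives $\liminf\kappa\chi_\kappa\ge\frac12\mathcal K(\Pi_L\tau_\beta\Pi_L)$, where

$$\mathcal K(\rho)=\int_0^\infty{\rm Tr}\big[(\dot\rho\,(\rho+x)^{-1})^2\big]dx,\qquad\dot\rho=i[\hat n,\rho].$$

The integrand is nonnegative and converges pointwise as $L\to\infty$. By Fatou's lemma, the lower limit in $L$ is at least $\frac12\mathcal K(\tau_\beta)$. In the displaced Fock basis, with thermal weights $p_k$,

$$\tfrac12\mathcal K(\tau_\beta)=|\beta|^2\sum_k(k+1)(p_k-p_{k+1})\ln\frac{p_k}{p_{k+1}}=|\beta|^2\ln(1+1/N_a).\qquad∎$$

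## Appendix C: Proof of Proposition 2

Let $\varepsilon=\sigma+1/\kappa\to0$. We may assume $C_0-R=O(\varepsilon)$, since otherwise there is nothing to prove. Along a subsequence, either $\sigma\asymp\varepsilon$ or $\sigma=o(\varepsilon)$.

- In the first case, which covers (b), fix $T>0$ and an integer $K$, and let $M=\lceil T/\sigma\rceil$.
- In the second case, let $K=0$ and $M=\lceil1/\varepsilon\rceil$.

In both cases, $M\asymp1/\varepsilon$. Fix $\mu\ge0$, with $\mu=0$ for (a) and (c), and fix $s$ as in Lemma 1. For each parameter value, choose a code so long that Fano's correction and the cost of padding $n$ to a multiple of $M$ are $o(n\varepsilon)$. Limits below are taken as $\varepsilon\to0$ with $T,K,\mu,s$ fixed.

**1) The rate loss.** Let $\bar\omega$ be the average output, and let $\tau$ be the thermal state with $N_B$ photons. The energy constraint gives $S(\bar\omega)\le ng(N_B)-S(\bar\omega\|\tau^{\otimes n})$, where the last term is a relative entropy. By Holevo's bound and Fano's inequality,

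$$n(C_0-R)\ge S(\bar\omega\|\tau^{\otimes n})+\big[S(B|m)-ng(N_a)\big]-o(n\varepsilon).\tag{9}$$

Random rotations cannot decrease entropy, so the bracket is nonnegative by (1). Hence the relative entropy and the bracket are both $O(n\varepsilon)$.

**2) The codewords are almost coherent.** Apply Lemma 1 to each $\rho_m$, and let $\ell=(m,X)$. The bracket in (9) dominates the mean of $\delta$. So the conditional states $\rho_\ell$ satisfy

$$\mathbb E\,\mathcal E(\rho_\ell)=O(n\sqrt\varepsilon)=o(n).\tag{10}$$

The measured light is part of the channel loss, so the measurement does not affect the receiver. Given $\ell$, the output before phase noise is $\omega_\ell=\mathcal L_{\eta',N_a}^{\otimes n}(\rho_\ell)$, with $\eta'=\eta/(1-s)<1$. Let $\beta=\beta(\ell)$ be its mean field. From now on, means and probabilities also include a uniform choice of the block $j$ or of the time $t$.

**3) The power is spread evenly.** Let $k_t$ be the output photon counts. For any function $\mathcal A$ of the counts, the Donsker–Varadhan inequality and Step 1 give

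$$\mathbb E_{\bar\omega}\mathcal A\le O(n\varepsilon)+\ln\mathbb E_{\tau^{\otimes n}}e^{\mathcal A}.$$

For deterministic weights $|f_t|\le2$, take $\mathcal A=\sum_jM^{-1/2}|\sum_{t\in j}f_t(k_t-N_B)|$. Under $\tau^{\otimes n}$, the counts are independent and geometric, so the right side is $O(n/M)$. Moreover,

$$\mathbb E[k_t|\ell]=|\beta_t|^2+\eta'\mathcal E_t+N_a,$$

where $\mathcal E_t$ is the $t$th term of $\mathcal E(\rho_\ell)$. Conditional Jensen and (10) yield

$$\mathbb E\,\Big|\frac1M\sum_{t\in j}f_t\big(|\beta_t|^2-\eta N_s\big)\Big|\to0.\tag{11}$$

Next take $\mathcal A=c\sum_t(k_t-L)_+$ with $0<c<\ln(1+1/N_B)$. The same argument gives

$$\lim_{L\to\infty}\limsup\ \mathbb E\,(|\beta_t|^2-L)_+=0.\tag{12}$$

**4) Side information about the drift.** In each block, subtract from $\Delta$ its linear interpolation between the endpoints. The resulting bridges are independent of each other and of the endpoints. In this appendix, let $e_k(t)=\sqrt{2/M}\sin(\pi kt/M)$. The bridge coefficients $\xi_{jk}$ in this basis are independent Gaussians, with the variances $\lambda_k$ of (5). Here $\lambda_k\to\nu_k^{-2}$, with $\nu_k=\pi k/T$. Write

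$$\Delta_t=\Lambda_t+\sum_{k\le K}\xi_{jk}e_k(t),$$

where $\Lambda$ is independent of the retained coefficients.

As in Ozarow's converse [27], introduce noisy copies $V_{jk}=\mu\xi_{jk}+Z'_{jk}$ with independent standard Gaussian $Z'_{jk}$. Then

$$S(B|m)\ge S(B|\ell,\Lambda)=I(V;B|\ell,\Lambda)+S(B|\ell,\Lambda,V).\tag{13}$$

Suppose the distortion is at most $D\sigma+o(\sigma)$. Define

$$\hat\xi_{jk}=\sum_{t\in j}e_k(t)\sin(\hat\Delta_t-\Lambda_t),\qquad d_{jk}=\mathbb E(\hat\xi_{jk}-\xi_{jk})^2 .$$

We have $|\sin x-\sin y|\le|e^{ix}-e^{iy}|$ and $|\sin x-x|\le|x|^3/6$. Also, $\Delta_t-\Lambda_t$ is Gaussian with variance $O(1/M)$. The inequalities of Bessel and Minkowski then give

$$\sum_{j,k}d_{jk}\le n\sigma(D+o(1)).\tag{14}$$

The vector $V$ is independent of $(\ell,\Lambda)$, and $\mathbb E(V_{jk}-\mu\hat\xi_{jk})^2=1+\mu^2d_{jk}$. Data processing and the Gaussian entropy bound imply

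$$I(V;B|\ell,\Lambda)\ge\frac12\sum_{j,k}\ln\frac{1+\mu^2\lambda_k}{1+\mu^2d_{jk}}\ge\frac n{2M}\sum_{k\le K}\ln\Big(1+\frac{\mu^2}{\nu_k^2}\Big)-\frac{\mu^2}2n\sigma D-o(n\varepsilon).\tag{15}$$

For $\mu=0$, we only use that this information is nonnegative.

Given $V$, each $\xi_{jk}$ is a known mean plus $\tilde\lambda_k^{1/2}Z_{jk}$, where the $Z_{jk}$ are independent standard Gaussians and

$$\tilde\lambda_k=\frac{\lambda_k}{1+\mu^2\lambda_k}\to\tilde\nu_k^{-2},\qquad\tilde\nu_k^2=\nu_k^2+\mu^2 .$$

Known rotations do not change entropy. Thus $S(B|\ell,\Lambda,V)=\mathbb E\,S(\mathcal J\Omega_\ell)$, where $\mathcal J$ is the jitter channel and

$$\Omega_\ell=\mathbb E_Z\,\mathsf R(\varphi)\omega_\ell,\qquad\varphi_t=\sum_{k\le K}\tilde\lambda_k^{1/2}Z_{jk}e_k(t).$$

**5) The jitter.** For $\kappa<\infty$, independence of the $U_t$ gives

$$S(\mathcal J\Omega_\ell)-S(\Omega_\ell)=I(U;B)\ge\sum_tI(U_t;B_t).$$

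The $t$th marginal of $\Omega_\ell$ is within trace distance $\sqrt{\mathcal E_t}+|\beta_t|\,\mathbb E|\varphi_t|$ of $\tau_{\beta_t}$. This distance tends to zero in probability. By compactness, Lemma 3 holds uniformly for bounded $\beta$. Using (11) with $f_t=1$, and (12), we obtain

$$\mathbb E\,S(\mathcal J\Omega_\ell)\ge\mathbb E\,S(\Omega_\ell)+nP_{\rm j}/\kappa-o(n\varepsilon).\tag{16}$$

If $\sigma=o(\varepsilon)$, then (1), (9), (13) and (16) already prove (a), also for coherent codes. Assume from now on that $\sigma\asymp\varepsilon$.

**6) Rotations become displacements.** In block $j$, let $\Gamma_{kl}=\sum_{t\in j}|\beta_t|^2e_k(t)e_l(t)$. By (11) with $f_t=Me_k(t)e_l(t)$, we have $\Gamma\to\eta N_sI$ in mean. As in (7), there are orthonormal vectors $w_{jk}$ with

$$\mathbb E\sum_k\|\beta e_k-\sqrt{\eta N_s}\,w_{jk}\|^2\le\mathbb E\|\Gamma-\eta N_sI\|_1\to0 .$$

Define

$$\zeta_j=i\sqrt{\eta N_s}\sum_{k\le K}\frac{Z_{jk}}{\tilde\nu_k}w_{jk},\qquad\epsilon_{\ell j}=\mathbb E_Z\,\tfrac12\|\mathsf R(\varphi_j)\omega_\ell-\mathsf W(\zeta_j)\omega_\ell\|_1,$$

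where both operations act on block $j$ only. We have $\|\varphi_j\|_\infty=O(\|Z_j\|/\sqrt M)$. On average, a block has $o(M)$ incoherent photons and $O(M)$ coherent photons. Lemma 2 therefore gives $\mathbb E\,\epsilon_{\ell j}\to0$.

Replace rotations by displacements one block at a time. At step $j$, the two states arise from a common state by random unitaries indexed by $Z_j$. Their entropies thus differ by

$$I(Z_j;B)_{\rm rot}-I(Z_j;B)_{\rm disp}.$$

Let $Q$ be a finite quantization of $Z_j$, with mean-square error $\varrho$. The two joint states of $QB$ are within trace distance $\epsilon_{\ell j}$, because the noise on the other blocks commutes with both operations. The continuity bound of [28] states that conditional entropies of $Q$ in states at trace distance $\epsilon$ differ by at most $2\epsilon\ln|Q|+g(\epsilon)$, whatever the dimension of $B$. Hence

$$I(Z_j;B)_{\rm rot}\ge I(Q;B)_{\rm rot}\ge I(Z_j;B)_{\rm disp}-I(Z_j;B|Q)_{\rm disp}-2\epsilon_{\ell j}\ln|Q|-g(\epsilon_{\ell j}).$$

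As in Lemma 2, the displaced output is obtained from the $K$-mode coherent state $|\zeta_j/\sqrt{1-\eta'}\rangle$ by a channel that does not depend on $Z_j$. Data processing and the thermal entropy bound give $I(Z_j;B|Q)_{\rm disp}\le Kg(c\varrho)$, where $c$ depends only on the fixed parameters.

Sum over $j$ and average over $\ell$. Let $\varepsilon\to0$, and then $\varrho\to0$. With $\Omega_\ell^{\rm G}=\mathbb E_Z\mathsf W(\zeta)\omega_\ell$, we obtain

$$\mathbb E\,S(\Omega_\ell)\ge\mathbb E\,S(\Omega^{\rm G}_\ell)-o(n/M).\tag{17}$$

**7) The Gaussian bound.** The channel $\mathcal L_{\eta',N_a}^{\otimes n}$ commutes with passive unitaries. In a mode basis containing all the $w_{jk}$, the state $\Omega_\ell^{\rm G}$ is therefore the output of a product channel.

On mode $w_{jk}$, this channel has transmissivity $\eta'$ and noise variances $v'/2$ and $v'/2+2\eta N_s/\tilde\nu_k^2$, where $v'=v_0-\eta'$. Squeezing its input and unsqueezing its output equalizes the two variances. This turns it into $\mathcal L_{\eta',N}$ with

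$$2N+1=\eta'+\sqrt{v'^2+4\eta N_sv'/\tilde\nu_k^2}.$$

Denote $g(N)-g(N_a)$ by $F_s(\tilde\nu_k)$. Then (1) gives, for every $\ell$,

$$S(\Omega_\ell^{\rm G})\ge ng(N_a)+\frac nM\sum_{k\le K}F_s(\tilde\nu_k).\tag{18}$$

Combining (9), (13) and (15)–(18), and using $1/M\sim\sigma/T$, we find

$$\liminf\frac{C_0-P_{\rm j}/\kappa-R}\sigma+\frac{\mu^2}2D\ \ge\ \frac1T\sum_{k\le K}\Big[\frac12\ln\Big(1+\frac{\mu^2}{\nu_k^2}\Big)+F_s(\tilde\nu_k)\Big].$$

The summand is a decreasing integrable function of $\nu_k=\pi k/T$. Let $K\to\infty$, then $T\to\infty$, and then $s\to0$. Since $F_s\to F$, Fatou's lemma gives (3). For $\mu=0$, it gives (a).

**8) Coherent codes.** Omit the measurement in Step 2, and let $\ell$ consist of the message and the coherent amplitude. Then $\eta'=\eta$ and $\mathcal E(\rho_\ell)=0$. In Step 7, mode $w_{jk}$ has entropy exactly $G(y(1,\nu_k))$. This replaces $P^\star$ by $P_{\rm coh}$.

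For the distortion, reveal $\ell$ and all phase variables except $\xi_{jk}$. The output is a product of displaced thermal states, with quantum Fisher information $4\Gamma_{kk}/v_0$ for $\xi_{jk}$. The quantum van Trees inequality [17] bounds the mean-square error below by the inverse of the prior information plus the mean quantum Fisher information. Thus

$$d_{jk}\ge\big(\lambda_k^{-1}+4\,\mathbb E_\ell\Gamma_{kk}/v_0\big)^{-1}.$$

Jensen's inequality over $j$, together with (11) and (14), gives $D\ge T^{-1}\sum_{k\le K}(\nu_k^2+J)^{-1}$. Letting $K\to\infty$ and then $T\to\infty$ yields $D\ge D_{\rm coh}$. ∎
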